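# Exact Exponents for Hill Climbing on Monotone Conjunctions under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Trafalis added high recall and high precision to the goals of PAC learning. They showed that a local search for monotone conjunctions meets these goals under certain product distributions, and asked for algorithms driven directly by recall and precision. We determine what hill climbing costs when the distribution is arbitrary. The cost is the number of neighbors that a deterministic Boolean hypothesis needs so that, for every target on $n$ variables and every distribution with a fixed minority rate $p$, each hypothesis missing the goals has a neighbor that is fitter by more than a tolerance $\tau$.

For every monotone and suitably regular fitness function of the confusion matrix, and $\tau$ tending to zero subexponentially, the cost is $(B+o(1))^n$, where $\lg B$ is the capacity of an explicit Z-channel. For accuracy, the $F_1$ score and the G-measure, $B\to2$ as $p\to0$, the base of exhaustive search. For these three measures we also find, in the limit $p\to0$, the base for every exponentially small tolerance. It is $4/3$ when $\tau=0$. In contrast, the minimum of recall and precision admits neighborhoods of polynomial size. The lower bounds do not cover searches that choose their starting point or accept non-improving moves.

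## 1 Introduction

One of the oldest ways to learn a rule is to try a few modifications of it, keep one that scores better, and repeat. The method needs only a neighborhood for each rule and a score, which we call the *fitness*.

When the class of interest is rare, accuracy is a poor score, since a rule can be accurate and miss every rare event. Diochnos and Trafalis [7] therefore extended probably approximately correct (PAC) learning to require recall $1-\gamma$ and precision $1-\xi$. For $\gamma\le1/2$, they proved that it suffices to run an ordinary learner to risk $\min\{\varepsilon,\gamma p_b,\xi p_b/2\}$, where $p_b$ is a lower bound on the minority rate $p$.

Their case study compares two learners for monotone conjunctions. FIND-S works under every distribution. The SWAPPING ALGORITHM is a local search, and its guarantee is for product distributions with a common bias. Their paper closes by calling for intuitive algorithms built around recall and precision.

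We ask how far the local search result can be improved. We allow any space of Boolean hypotheses, any neighborhoods and a broad class of fitness functions, and we require progress under every distribution. For tolerances that are not exponentially small, the fitness affects the exponential cost through a single number. This number is large for the harmonic and geometric means of recall and precision, and zero for their minimum.

### 1.1 Related Work

The SWAPPING ALGORITHM comes from evolvability [18, 8, 6]. Our requirement is that of a *strictly beneficial neighborhood*, due to Kanade, Valiant and Vaughan [14], with deterministic neighborhoods and hypotheses and a general fitness. Feldman [10] proved that evolving conjunctions to error $\varepsilon$ under all distributions, with accuracy as fitness, takes $n^{\Omega(\log(1/\varepsilon))}$ resources. His bound also covers neutral moves, which ours do not, but it is polynomial for constant $\varepsilon$. With real-valued hypotheses and quadratic loss, conjunctions evolve monotonically [11]. Functions of the confusion matrix are optimized by other methods in [15], and the framework of [7] is extended to label noise in [19].

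Evaluating a conjunction is an instance of set disjointness. Our lower bounds belong to the family of Razborov's corruption lemma [16] and its refinements for nonnegative rank [1, 2, 4, 17]. Such results give bounds of the form $2^{\Omega(n)}$, and our main task is to find the exact base. For randomized communication with error tending to zero, the exact constant for disjointness is about $0.4827$ [3]. The constants here are different.

We borrow three tools. The conditioning in Appendix A.4 is that of direct-sum arguments [5]. The random covering in Appendix A.3 is a standard set-inclusion family; see [12]. The random separating sets in Appendix A.5 come from algorithms for Orthogonal Vectors. In particular, Dürr, Kipouridis, Lampis and Węgrzycki [9] meet the two exponents of Section 3.3 in an upper bound, and arrive numerically at the base $\sqrt{4/3}$.

### 1.2 Contributions and Organization of the Paper

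Section 2 defines the model. The minority rate and the two goals are constants, and $n$ grows.

In Section 3.1 we construct hypotheses at which hill climbing is trapped, and neighborhoods that just avoid the traps. In Section 3.2 we obtain our first main result, the exact base for every admissible fitness when the tolerance vanishes subexponentially.

Section 3.3 contains our second main result. For accuracy, $F_1$ and the G-measure, it gives the whole trade-off between neighborhood size and exponentially small tolerance in the limit $p\to0$. As a by-product we find the base of the approximate nonnegative rank of disjointness as the error tends to zero.

In Section 4 we evaluate the bounds for common measures and give a polynomial local search for the minimum of recall and precision. Section 5 concludes. The longer proofs are in the supplementary material.

## 2 Preliminaries

We write $\lg$ for the logarithm in base 2 and $H$ for the binary entropy. An instance $x\in\{0,1\}^n$ is identified with its set of zeros $Z\subseteq[n]$. Thus $c_S=\bigwedge_{i\in S}x_i$ accepts $Z$ exactly when $Z\cap S=\emptyset$. A Boolean function is identified with the set of instances it accepts.

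Fix $\gamma,\xi\in(0,1)$ and $0<p<\min\{1-\gamma,1-\xi\}$. An *environment* is a target $c_S$ together with a distribution $D$ such that $D(c_S)=p$. A hypothesis $h$ is *at* $(\rho,u)$ if its recall and false positive rate are

$$\rho=\Pr(h=1\mid c_S=1),\qquad u=\Pr(h=1\mid c_S=0).$$

Its precision is $p\rho/(p\rho+(1-p)u)$, taken to be $0$ when $\rho=0$. It is *reliable* if its recall exceeds $1-\gamma$ and its precision exceeds $1-\xi$. We omit a separate goal for the risk, which can be enforced by decreasing $\gamma$ and $\xi$.

### 2.1 Hill Climbing

**Definition 2.1 (Fitness).** A fitness $\Psi:[0,1]^2\to\mathbb R$, which may depend on $p$, is *admissible* if:

1. it is continuous, and Hölder continuous in $\rho$ uniformly in $u$;
2. it is nondecreasing in $\rho$ and nonincreasing in $u$;
3. $\Psi(\rho',u')>\Psi(\rho,u)$ whenever the two points differ, $\rho'>\rho$ or $\rho'=\rho=1$, and $u'<u$ or $u'=u=0$.

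We write $\Psi(h)=\Psi(\rho,u)$.

**Definition 2.2 (Trap-Free Scheme).** A *scheme* is a nonempty space $\mathcal H$ of Boolean functions with a nonempty neighborhood $\mathcal N(h)\subseteq\mathcal H$ for each $h\in\mathcal H$. Its *size* is $\sup_h|\mathcal N(h)|$. It is *$\tau$-trap-free* if, in every environment, every unreliable $h\in\mathcal H$ has a neighbor $h'$ with $\Psi(h')>\Psi(h)+\tau$. The least size of a $\tau$-trap-free scheme is $N_n(\Psi,\tau)$.

A function may occur many times in $\mathcal H$ with different neighborhoods, so hypotheses can carry memory. There is no computational restriction. Making every monotone conjunction a neighbor of every other gives size $2^n$, which is exhaustive search.

A trap-free scheme contains a reliable hypothesis for every environment. Indeed, the fitness takes finitely many values on $\mathcal H$, and a maximizer must be reliable.

### 2.2 Known Results

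Put $B(\Lambda)=1$ for $\Lambda\le1$, and

$$B(\Lambda)=1+(\Lambda-1)\Lambda^{-\Lambda/(\Lambda-1)}\qquad(\Lambda>1).$$

This function is continuous and increases to $2$. The formula for the capacity of the Z-channel (see [13]) states that, for $\Lambda>1$ and $\beta=1-1/\Lambda$,

$$\max_{0<\sigma<1}\,[H(\beta\sigma)-\sigma H(\beta)]=\lg B(\Lambda).\tag{2.1}$$

We also use Chernoff bounds, basic information inequalities and the estimate $\lg\binom nj=nH(j/n)+O(\log n)$. Finally, a binomial distribution with growing variance is within $o(1)$ in total variation of its shift by one, because that distance equals its largest atom.

## 3 Hill Climbing with High Recall and High Precision

Suppose that $h$ is at $(\rho,0)$. Accepting a random fraction $u'$ of the rejected instances recovers the same fraction of the missed positives. The following quantity says how much better than this a move must be before the fitness rewards it.

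**Definition 3.1 (Critical Lift).** For $\rho\le1-\gamma$, let

$$\Lambda_\Psi(\rho)=\inf\left\{\frac{\rho'-\rho}{(1-\rho)u'}:\ u'>0,\ \Psi(\rho',u')>\Psi(\rho,0)\right\},\qquad \Lambda^*_\Psi=\sup_{0\le\rho\le1-\gamma}\Lambda_\Psi(\rho).$$

For admissible $\Psi$ this is finite, since $\Psi(1,u')>\Psi(1-\gamma,0)$ for some $u'>0$.

### 3.1 Bounds on the Lift of a Neighborhood

**Definition 3.2 (Hard Ensemble).** An *ensemble* consists, for each large $n$, of a random set $S\subseteq[n]$ and distributions $P_S$ and $Q_S$ on the positive and negative instances of $c_S$, respectively. It is *$(\Lambda,b,\delta_n)$-hard* if:

1. the averages $\mathbf E P_S$ and $\mathbf E Q_S$ are within $o(1)$ in total variation;
2. for every family $\Phi$ of at most $b^n+1$ Boolean functions, with probability $1-o(1)$ over $S$ there is a measure $\tilde P\le P_S$ of mass $1-o(1)$ such that $\tilde P(\varphi)\le\Lambda Q_S(\varphi)+\delta_n$ for all $\varphi\in\Phi$.

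The $o(1)$ terms are uniform in $\Phi$.

**Proposition 3.1 (Traps).** *Suppose that a $(\Lambda,b,\delta_n)$-hard ensemble exists with $\delta_n\to0$. Let $\Lambda'>\Lambda$, let $0\le\rho\le1-\gamma$, and let $n$ be large. Consider a scheme of size at most $b^n$ that contains a reliable hypothesis for every environment. Then, in some environment, some $h\in\mathcal H$ is at $(\rho,0)$ and each of its neighbors is at a point $(\rho',u')$ with*

$$\rho'\le\rho+(1-\rho)\Lambda'u'+O(\delta_n).$$

**Proposition 3.2 (Lower Bound).** *For $\Lambda>1$ and $1<b<B(\Lambda)$, there are $\kappa>0$ and a $(\Lambda,b,e^{-\kappa n})$-hard ensemble.*

**Proposition 3.3 (Matching Construction).** *Let $\Lambda>1$, $b>B(\Lambda)$ and $\eta>0$. For large $n$ there is a scheme of size at most $b^n$ with the following property. In every environment and for every $\lambda\in[0,1]$, each hypothesis at $(\rho,u)$ has a neighbor with*

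$$\rho'\ge\rho+\lambda(1-\rho)-\eta,\qquad u'\le\min\{1,u+\lambda\}/\Lambda+\eta.$$

### 3.2 Implications

**Theorem 3.1.** *Let $\Psi$ be admissible, and let $\tau_n\to0$ with $\tau_n\ge2^{-o(n)}$. Then*

$$\lim_{n\to\infty}N_n(\Psi,\tau_n)^{1/n}=B(\Lambda^*_\Psi).$$

*Proof.* For the lower bound we may assume $\Lambda_\Psi^*>1$. Given $1<b<B(\Lambda_\Psi^*)$, choose $\rho\le1-\gamma$ and $\Lambda<\Lambda'<\Lambda_\Psi(\rho)$ with $b<B(\Lambda)$. Suppose that a trap-free scheme has size at most $b^n$, and take the unreliable hypothesis $h$ given by Propositions 3.1 and 3.2.

A neighbor with $\rho'\le\rho$ is no fitter than $h$. For any other neighbor, decreasing $\rho'$ by $O(e^{-\kappa n})$ gives a value $\rho''$ with $\rho\le\rho''\le\rho+(1-\rho)\Lambda'u'$. Definition 3.1 implies $\Psi(\rho'',u')\le\Psi(\rho,0)$. By Hölder continuity, every neighbor gains at most $e^{-\Omega(n)}<\tau_n$, a contradiction.

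For the upper bound, let $b>B(\Lambda_\Psi^*)$ and choose $\Lambda>\max\{1,\Lambda_\Psi^*\}$ with $B(\Lambda)<b$. Every unreliable hypothesis lies in the compact set

$$K=\{\rho\le1-\gamma\}\cup\{u\ge\xi(1-\gamma)p\}.$$

Consider the continuous function

$$\Delta(\rho,u)=\max_{0\le\lambda\le1}\Psi\big(\rho+\lambda(1-\rho),\ \min\{1,u+\lambda\}/\Lambda\big)-\Psi(\rho,u).$$

If $u>0$, a small $\lambda>0$ and condition 3 of Definition 2.1 give $\Delta>0$. If $u=0$ and $\rho\le1-\gamma$, there is a fitter point $(\rho',u')$ with $\lambda:=(\rho'-\rho)/(1-\rho)<\Lambda u'$, and this $\lambda$ gives $\Delta>0$.

Hence $\Delta$ has a positive minimum on $K$. By monotonicity and uniform continuity, Proposition 3.3 with small $\eta$ gives every unreliable hypothesis a gain bounded below by a positive constant. This exceeds $\tau_n$ for large $n$. ∎

### 3.3 Exponentially Small Tolerance

Theorem 3.1 covers the inverse-polynomial tolerances of evolvability. We now ask what finer comparisons can save.

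Let a pair of bits $(X,Y)$ have a law $\mu$ on $\{00,10,01\}$. Define a bit $W$ that is $0$ on $10$, is $1$ on $01$, and is $1$ with probability $y$ on $00$. Put

$$I_1(\mu,y)=I(Y;W\mid X)=(\mu_{00}+\mu_{01})H\!\left(\tfrac{(1-y)\mu_{00}}{\mu_{00}+\mu_{01}}\right)-\mu_{00}H(y),$$

$$I_2(\mu,y)=I(X;W\mid Y)=(\mu_{00}+\mu_{10})H\!\left(\tfrac{y\mu_{00}}{\mu_{00}+\mu_{10}}\right)-\mu_{00}H(y),$$

where terms of weight zero vanish. For $0<a\le\infty$, define

$$\Gamma(a)=\sup_\mu\ \min_{y:\ I_1(\mu,y)\le a}\,[I_1(\mu,y)+I_2(\mu,y)].$$

**Lemma 3.1.** *The function $\Gamma$ is continuous and nonincreasing, tends to $1$ as $a\to0$, and equals $\lg(4/3)$ for $a\ge\lg(4/3)$.*

*Proof.* Mutual information is convex in the channel, so $I_1$ and $I_2$ are convex in $y$. The inner minimum, and hence $\Gamma$, is therefore convex and nonincreasing in $a$. Taking $y=1$ gives $\Gamma\le1$, so $\Gamma$ is continuous on $(0,\infty)$.

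For $\mu$ of full support, $I_1$ vanishes only at $y=1$. As $a\to0$, the inner minimum thus tends to $I_2(\mu,1)$, which is close to $1$ for $\mu$ close to $(\frac12,\frac12,0)$.

At $y=1/2$, concavity of $H$ and Gibbs' inequality against $(\frac14,\frac34)$ give

$$I_1+I_2\le(1+\mu_{00})H\!\left(\tfrac{\mu_{00}}{1+\mu_{00}}\right)-2\mu_{00}\le\lg\tfrac43 .$$

So $y=1/2$ is feasible when $a\ge\lg(4/3)$. For uniform $\mu$ both inequalities are equalities, and $y=1/2$ is optimal by symmetry and convexity. ∎

Below, $2^{-an}$ means $0$ when $a=\infty$.

**Proposition 3.4.** *For $0<a\le\infty$ and $1<b<2^{\Gamma(a)}$, there are $\Lambda$ and a $(\Lambda,b,2^{-an})$-hard ensemble.*

**Proposition 3.5.** *Fix $0<a<\infty$ and $\Lambda\ge1$. There is a family $\Phi$ of at most $2^{\Gamma(a)n+O(\log n)}$ Boolean functions with the following property. For every $S$, and all distributions $P$ on the positives and $Q$ on the negatives of $c_S$, some $\varphi\in\Phi$ has $P(\varphi)-\Lambda Q(\varphi)\ge2^{-an-O(\log n)}$.*

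**Theorem 3.2.** *Let $\Psi$ be accuracy, the $F_1$ score or the G-measure. Let $0<a\le\infty$ and $N_n=N_n(\Psi,2^{-an})$. Then $\limsup_nN_n^{1/n}\le2^{\Gamma(a)}$ for every fixed $p$, and*

$$\lim_{p\to0}\ \liminf_{n\to\infty}N_n^{1/n}=2^{\Gamma(a)}.$$

*In particular, the limiting base is $4/3$ when every strict improvement counts.*

*Proof.* For the lower bound, let $1<b<2^{\Gamma(a)}$. Choose $a'>a$ with $b<2^{\Gamma(a')}$, taking $a'=\infty$ if $a=\infty$. Proposition 3.4 supplies a constant $\Lambda$ independent of $p$. For small $p$ we have $\Lambda_\Psi(1-\gamma)>2\Lambda$, by the formulas of Section 4.1.

Now argue as in Theorem 3.1, with $\rho=1-\gamma$ and $\Lambda'=2\Lambda$. The three measures are Lipschitz in the recall on $[1-\gamma,1]$, so each neighbor gains at most $O(2^{-a'n})$. This is at most $2^{-an}$ for large $n$.

For the upper bound, take a finite $a'\in(0,a)$ and the family $\Phi$ of Proposition 3.5 for $a'$ and $\Lambda=1/(\gamma p)$. On the space of all Boolean functions, use the neighbors $h\vee\varphi$ for $\varphi\in\Phi$, and $h\wedge x_i$ for $i\in[n]$.

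In terms of the true and false positive masses $T$ and $F$, the three measures are

$$1-p+T-F,\qquad \frac{2T}{T+F+p},\qquad \frac{T}{\sqrt{p(T+F)}}.$$

If $T$ and $F$ grow by $t\ge f\ge0$, each measure grows by at least $p(t-f)/2$, as one sees by differentiating along the segment.

If the recall is at most $1-\gamma$, let $P$ be the distribution of the missed positives and $Q$ that of the negatives. Then some $h\vee\varphi$ has

$$t-f\ge\gamma p\,(P(\varphi)-\Lambda Q(\varphi))\ge2^{-a'n-O(\log n)}.$$

Otherwise an unreliable $h$ has $T>(1-\gamma)p$ and $F\ge\xi T$. Some $h\wedge x_i$ with $i\in S$ keeps $T$ and removes false positive mass at least $F/n$, gaining $\Omega(1/n)$. Both gains exceed $2^{-an}$ for large $n$. Let $a'\to a$. ∎

Let $r_\varepsilon(n)$ be the least nonnegative rank of a matrix that is entrywise within $\varepsilon$ of the disjointness matrix $[\mathbf 1_{S\cap Z=\emptyset}]_{S,Z\subseteq[n]}$.

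**Corollary 3.1.** *For fixed $0<\varepsilon<1/2$ we have $r_\varepsilon(n)\le(4/3)^nn^{O(1)}$. Moreover, $\lim_{\varepsilon\to0}\liminf_nr_\varepsilon(n)^{1/n}=4/3$.*

## 4 Case Study: Common Fitness Functions

### 4.1 Critical Lifts

Consider a move from $(\rho,0)$ that adds true positive mass $t=p(\rho'-\rho)>0$ and false positive mass $f=(1-p)u'$.

- Accuracy with weight $w$ on the positives improves exactly when $wt>f$. Balanced accuracy has $w=(1-p)/p$.
- The $F_1$ score improves exactly when $t>\rho f$.
- The G-measure improves exactly when $\rho't>\rho f$. For $\rho\ge p$ the infimum in Definition 3.1 is approached at $\rho'=1$. For $\rho<p$ it is at most $1$.
- The minimum of recall and precision equals $T/\max\{p,T+F\}$. It improves for arbitrarily small $t$ when $f=p(1-\rho)/2$.

All these measures are admissible, and each supremum in Definition 3.1 is attained at $\rho=1-\gamma$.

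**Table 1:** Critical lifts, and the bases of Theorem 3.1 for $\gamma=0.4$, the value used in the experiments of [7].

| Fitness | $\Lambda^*_\Psi$ | $p=25\%$ | $p=1\%$ | $p\to0$ |
|---|---|---|---|---|
| Accuracy | $(1-p)/(\gamma p)$ | 1.636 | 1.974 | 2 |
| $F_1$, G-measure | $(1-\gamma)(1-p)/(\gamma p)$ | 1.506 | 1.960 | 2 |
| Balanced accuracy | $1/\gamma$ | 1.326 | 1.326 | 1.326 |
| Minimum of recall and precision | $0$ | 1 | 1 | 1 |

Rebalancing the classes therefore leaves an exponential cost. At the tolerances of Theorem 3.1, weighted accuracy has subexponential cost exactly when $w\ge(1-p)/(\gamma p)$.

### 4.2 A Polynomial Local Search

The last row of Table 1 can be strengthened. Let $0<p_b\le p$ and $K=\lceil16n/(\gamma p_b^2)\rceil$. Read instances as $n$-bit integers. Let $\mathcal G$ contain the two constant functions and the indicators of all residue classes modulo each of the first $nK$ primes. Let $q$ be the largest of these primes, and put $x_0=1$.

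**Proposition 4.1.** *Let $\Psi$ be the minimum of recall and precision. In every environment, if $\Psi(h)\le1-\gamma$, then some $(h\wedge x_i)\vee g$ with $0\le i\le n$ and $g\in\mathcal G$ gains at least $\min\{\gamma p_b^2/(8n),\ \gamma/(4q)\}$.*

*Proof.* Write $\psi=\Psi(h)$. If $\psi\le p/2$, take $g=1$, which gives fitness $p$. Otherwise $T\ge p^2/2$. Choose $i\in S\cup\{0\}$ that reduces $F$ to at most $(1-1/n)F$. This leaves $T$ unchanged.

If the recall exceeds $1-\gamma/2$, take $g=0$. Otherwise let $P$ be the distribution of the missed positives and $Q$ that of the negatives. Two distinct instances agree modulo fewer than $n$ primes. So, for one of our primes, the residue class of $x\sim P$ has expected $Q$-mass at most $1/K$. The classes of $Q$-mass at most $2/K$ then carry at least half of $P$. Take for $g$ one of them with $P$-mass at least $1/(2q)$.

In either case the new recall is at least $\psi+\gamma/(4q)$. Since $F/T\le1/\psi-1$ and $1/\psi-1\ge\gamma$, the reciprocal of the new precision is at most

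$$1+\left(1-\frac1n\right)\left(\frac1\psi-1\right)+\frac4{Kp^2}\le\frac1\psi-\frac\gamma{2n}.$$

Thus the new precision is at least $\psi+\psi^2\gamma/(2n)\ge\psi+\gamma p_b^2/(8n)$. ∎

From any starting hypothesis, moving to the best neighbor therefore makes both recall and precision exceed $1-\gamma$. The neighborhood size and the number of steps are polynomial in $n$, $1/\gamma$ and $1/p_b$.

## 5 Conclusion

For rare monotone conjunctions, trap-free hill climbing on accuracy, $F_1$ or the G-measure has nearly the exponent of exhaustive search at inverse-polynomial tolerance. Exact comparisons lower the limiting base only to $4/3$. Selecting on the worse of recall and precision makes the cost polynomial.

We have not determined the base when $p$ is fixed and the tolerance is exponentially small. Our lower bounds also do not address neutral moves, a chosen starting hypothesis, or randomized hypotheses and neighborhoods.

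## A Supplementary Material

### A.1 Proof of Proposition 3.1

Let $\bar Q=\mathbf EQ_S$. Consider the target $c_{[n]}$ with mass $p$ on the instance $\emptyset$ and mass $1-p$ distributed as $\bar Q$. Let $h$ be reliable in this environment. Then $h$ accepts $\emptyset$, and its precision gives

$$\bar Q(h)<\frac{p\xi}{(1-p)(1-\xi)}<1.$$

So $E=h^{-1}(0)$ has $\bar Q(E)\ge e_0$ for a constant $e_0>0$.

Fix $\eta\in(0,1]$ with $(1+\eta)\Lambda\le\Lambda'$. The variable $(1+\eta)P_S(E)-Q_S(E)$ is at most $2$ and has mean at least $\eta e_0-o(1)$. It is therefore at least $\eta e_0/2$ with probability bounded away from zero.

Apply hardness to $\Phi=\{E\}\cup\{E\cap h':h'\in\mathcal N(h)\}$. For large $n$ we obtain $S$ and $\tilde P$ that satisfy condition 2 of Definition 3.2 and

$$(1+\eta)\tilde P(E)\ge Q_S(E)+\eta e_0/3.$$

In particular $\tilde P(E)\ge\eta e_0/6$, and $Q_S(E)>0$ because $E\in\Phi$. Let $P'$ and $Q'$ be $\tilde P$ and $Q_S$ conditioned on $E$. Every neighbor satisfies

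$$P'(h')\le\frac{\Lambda Q_S(E)Q'(h')+\delta_n}{\tilde P(E)}\le\Lambda'Q'(h')+\frac{6\delta_n}{\eta e_0}.$$

Take the target $c_S$. Put mass $p\rho$ on $\emptyset$, mass $p(1-\rho)$ on $P'$ and mass $1-p$ on $Q'$. Then $h$ is at $(\rho,0)$, while $h'$ has $u'=Q'(h')$ and $\rho'\le\rho+(1-\rho)P'(h')$. ∎

### A.2 Proof of Proposition 3.2

Let $\sigma$ attain the maximum in (2.1), let $k=\lfloor\sigma n\rfloor$, and let $\eta>0$ be small. The set $S$ is a uniform $k$-set. Form $W$ by including each $i\notin S$ independently with probability $\eta$, and let $Z$ be a uniform subset of $W$. Let $P_S$ be the law of $Z$, and $Q_S$ the law of $Z\cup\{i\}$ for an independent uniform $i\in S$.

Both averages are invariant under permutations of $[n]$, and their size distributions are a binomial and its shift. This proves condition 1.

Put $\kappa=\eta^5/32$ and fix $\varphi$. Call $S$ *bad* if $P_S(\varphi)>\Lambda Q_S(\varphi)+e^{-\kappa n}$. We show that a large part of each bad set has a short description. For any set $W$ and $i\notin W$, with $Z$ a uniform subset of $W$, define

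$$f(W)=\Pr(Z\in\varphi),\qquad f_i(W)=\Pr(Z\cup\{i\}\in\varphi),$$

$$T(W)=\{i\notin W:\ f(W)>0,\ f_i(W)\le(1-\eta)f(W)\}.$$

These do not depend on $S$.

Fix a bad $S$, and write $\theta=P_S(\varphi)=\mathbf Ef(W)>e^{-\kappa n}$. Let $\mathbf E^*$ and $\Pr^*$ refer to the law of $W$ reweighted by $f(W)/\theta$.

*The set $T(W)$ covers much of $S$.* Each $i\in S\setminus T(W)$ has $f(W)\le f_i(W)/(1-\eta)$. Hence

$$\mathbf E^*|S\setminus T(W)|\le\frac{kQ_S(\varphi)}{(1-\eta)\theta}\le\frac{k}{(1-\eta)\Lambda}.$$

Put $\beta=1-1/((1-\eta)^2\Lambda)$, which is positive for small $\eta$. Markov's inequality gives $\Pr^*(|S\cap T(W)|<\beta k)\le1-\eta$.

*The set $T(W)$ contains little else.* Let $J(W)$ count the $i\in W$ with $i\in T(W\setminus\{i\})$. For $i\in W$,

$$2f(W)=f(W\setminus\{i\})+f_i(W\setminus\{i\}).\tag{A.1}$$

So each $i$ counted by $J(W)$ lies in a uniform member of $\varphi\cap2^W$ with probability at most $(1-\eta)/(2-\eta)\le1/2-\eta/4$. Subadditivity of entropy and Pinsker's inequality give $J(W)\le8\eta^{-2}\ln(1/f(W))$.

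Adding an element outside $S$ to $W$ multiplies its probability by $\eta/(1-\eta)$. Using (A.1) and concavity of $x\ln(1/x)$, we obtain

$$\mathbf E\big[f(W)\,|T(W)\setminus S|\big]\le\frac2\eta\,\mathbf E[f(W)J(W)]\le\frac{16}{\eta^3}\,\theta\ln\frac1\theta .$$

Thus $\mathbf E^*|T(W)\setminus S|\le\eta^2n/2$, and $\Pr^*(|T(W)\setminus S|>\eta n)\le\eta/2$.

*Counting.* By Chernoff's bound, $\Pr^*(|W|>2\eta n)\le e^{-\eta n/3}/\theta=o(1)$. The three failure probabilities sum to less than $1$. Hence every bad $S$ contains a set $T(W)\setminus U$ of size at least $j=\lceil\beta k\rceil$, where $|W|,|U|\le2\eta n$. A union bound over $W$ and $U$ gives

$$\Pr(S\text{ is bad})\le2^{2H(2\eta)n}\binom kj\Big/\binom nj=2^{-n[H(\beta\sigma)-\sigma H(\beta)-2H(2\eta)]+O(\log n)}.$$

As $\eta\to0$, the bracket tends to $\lg B(\Lambda)>\lg b$. For a small fixed $\eta$, a union bound over $\Phi$ proves condition 2 with $\tilde P=P_S$. ∎

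### A.3 Proof of Proposition 3.3

*Removing false positives.* Choose $\Lambda_1>\Lambda$ with $B(\Lambda_1)<b$, and put $\beta=1-1/\Lambda_1$. For each $1\le k\le n$, let $j=\lceil\beta k\rceil$ and draw $\lceil n^2\binom nj/\binom kj\rceil$ independent uniform $j$-sets. By (2.1), the resulting collection $\mathcal T$ has at most $B(\Lambda_1)^nn^{O(1)}$ members.

For a $k$-set $S$, the number of sets drawn for $k$ that lie inside $S$ has mean $t\ge n^2$. The number that also contain a given $i\in S$ has mean at least $\beta t$. A relative deviation of $n^{-1/4}$ has probability $e^{-\Omega(n^{3/2})}$. So we can fix $\mathcal T$ such that, for all $S$ and $i\in S$, at least a $1-1/\Lambda$ fraction of these subsets of $S$ contain $i$.

For these subsets $T$, every $c_T$ accepts all positives, and each negative is accepted by at most a $1/\Lambda$ fraction of them. By averaging, conjoining one of them to a given hypothesis keeps its recall and divides its false positive rate by at least $\Lambda$.

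*Adding instances.* Let $K=\lceil2/\eta^2\rceil$ and draw $6nK$ uniform maps $\{0,1\}^n\to[K]$. Two distinct instances collide under more than a $2/K$ fraction of them with probability at most $e^{-2n}$. Fix the maps so that this happens for no pair. Let $\mathcal G'$ consist of all unions of fibers of a single map, so that $|\mathcal G'|=O(n)$.

Let $h$ be at $(\rho,u)$. Let $P$ be the distribution of the positives restricted to $h^{-1}(0)$, of mass $1-\rho$, and let $Q$ be the distribution of the negatives. Their supports are disjoint, so the fibers $A$ of some map satisfy $\sum_AP(A)Q(A)\le2/K$. Each of these fibers has $\min\{P(A),Q(A)\}\le\eta$.

Minimize $\sum_Aw_AQ(A)$ over $w\in[0,1]^K$ subject to $\sum_Aw_AP(A)=\lambda(1-\rho)$. The constant vector $\lambda$ is feasible, and an optimal vertex has at most one fractional coordinate. Round it down if $P(A)\le\eta$, and up otherwise. This gives $g\in\mathcal G'$ with $P(g)\ge\lambda(1-\rho)-\eta$ and $Q(g)\le\lambda+\eta$.

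On the space of all Boolean functions, the neighborhoods $\{c_T\wedge(h\vee g):T\in\mathcal T,\ g\in\mathcal G'\}$ now have the required property and size. ∎

### A.4 Proof of Proposition 3.4

The inner minimum in the definition of $\Gamma(a)$ is lower semicontinuous in $\mu$, by compactness. So we can fix $\mu$ of full support and $e_1>\lg b$ such that this minimum exceeds $e_1$.

*The ensemble.* Draw $(S,Z)$ with independent indicator pairs $(S_i,Z_i)\sim\mu$, and let $\pi_1,\pi_2$ be the laws of $S,Z$. Call either set *typical* if its size is within $n^{2/3}$ of its mean. The ensemble draws $S$ from $\pi_1$ conditioned on being typical.

Let $P_S$ be the conditional law of $Z$. Obtain $Q^1_S$ from $P_S$ by adding a uniform element of $S$, and put

$$Q_S=\tfrac12Q_S^1+\tfrac12\pi_2(\,\cdot\mid Z\cap S\ne\emptyset).$$

The averages of $P_S$ and of both components of $Q_S$ are within $o(1)$ of $\pi_2$. This proves condition 1.

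For a set $\varphi$ of typical instances, let $\mathcal B$ consist of the typical $S$ with $P_S(\varphi)>\Lambda Q_S(\varphi)+2^{-an}$, and let $r=\mu^n(\mathcal B\times\varphi)$.

**Claim.** *For some $\Lambda\ge1$, all large $n$ and all such $\varphi$, we have $r\le2^{-e_1n}$.*

The claim implies condition 2. Intersect each member of $\Phi$ with the typical instances. Obtain $\tilde P$ from $P_S$ by deleting the atypical instances and every member for which $S\in\mathcal B$. The expected deleted mass is $o(1)+O(b^n2^{-e_1n})=o(1)$, and Markov's inequality applies.

To prove the claim, assume $r>0$ and let $\nu$ be $\mu^n$ conditioned on $\mathcal B\times\varphi$. Put

$$J_1=\mathbf E_\nu\lg\frac1{P_S(\varphi)},\qquad J_2=\mathbf E_\nu\lg\frac1{\mu^n(\mathcal B\mid Z)}.$$

By the definition of $\mathcal B$, we have $J_1\le an$.

*Step 1: bounding $J_1+J_2$.* For typical disjoint $S$ and $Z$,

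$$P_S(Z)/\pi_2(Z)=2^{nI(S_1;Z_1)+o(n)}\ge1,$$

because the two bits are dependent under $\mu$. Splitting $\varphi$ into positives and negatives gives $\pi_2(\varphi)\le P_S(\varphi)+2Q_S(\varphi)\le3P_S(\varphi)$ for $S\in\mathcal B$. Hence $\pi_1(\mathcal B)\pi_2(\varphi)\le3r$, and Jensen's inequality yields

$$J_1+J_2\le\lg\frac{\pi_1(\mathcal B)}r+\lg\frac{\pi_2(\varphi)}r\le\lg\frac3r.\tag{A.2}$$

*Step 2: passing to one coordinate.* Choose $i\in[n]$ uniformly and let $V=(i,S_{<i},Z_{>i})$. Let $\omega$ be the law of $(S_i,Z_i)$ given $V$ under $\nu$. This is a random law on $\{00,10,01\}$, and typicality gives $\mathbf E\omega=\mu+o(1)$. Define the continuous functions

$$d_1(\omega)=\sum_{s,z}\omega_{sz}\lg\frac{\omega(z\mid s)}{\mu(z\mid s)},\qquad d_2(\omega)=\sum_{s,z}\omega_{sz}\lg\frac{\omega(s\mid z)}{\mu(s\mid z)}.$$

The quantity $J_1$ is the conditional relative entropy of $Z$ given $S$, for $\nu$ against $\mu^n$. Expand it by the chain rule in the order $Z_n,\dots,Z_1$. By convexity, dropping $S_{>i}$ from the conditioning in the term for $Z_i$ cannot increase that term. Treat $J_2$ in the same way, using the order $S_1,\dots,S_n$ and dropping $Z_{<i}$. This gives

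$$J_1\ge n\,\mathbf Ed_1(\omega),\qquad J_2\ge n\,\mathbf Ed_2(\omega).\tag{A.3}$$

*Step 3: using $Q^1_S$.* Given $V=v$, the variables $S_{>i}$, $Z_{<i}$ and $(S_i,Z_i)$ are independent under $\mu^n$. Let $f_s$ be the probability, over $S_{>i}$, that $S\in\mathcal B$ when $S_i$ is set to $s$. Let $g_z$ be the probability, over $Z_{<i}$, that $Z\in\varphi$ when $Z_i$ is set to $z$. With $r_v=\mu^n(\mathcal B\times\varphi\mid v)>0$, we have $\omega_{sz}=\mu_{sz}f_sg_z/r_v$. Therefore

$$\omega_{10}\,\omega_{01}=\omega_{00}\cdot\frac{\mu_{01}}{\mu_{00}}\cdot\frac{\mu_{10}f_1g_1}{r_v}.$$

Here $\mu_{10}f_1g_1$ is the probability under $\mu^n$, given $v$, that $S\in\mathcal B$, $i\in S$ and $Z\cup\{i\}\in\varphi$. Passing from $\mu^n$ to $\nu$ multiplies the probability of $v$ by $r_v/r$. Thus

$$\mathbf E[\omega_{10}\,\omega_{01}]\le\frac{\mu_{01}}{\mu_{00}\,r}\sum_{S\in\mathcal B}\pi_1(S)\frac{|S|}nQ_S^1(\varphi)\le\frac{2\mu_{01}}{\mu_{00}\Lambda}.\tag{A.4}$$

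*Step 4: taking a limit.* If the claim fails, there are counterexamples with $\Lambda\to\infty$ and $n\to\infty$. Pass to a subsequence along which $\omega$ converges in distribution. By (A.2)–(A.4), the limit satisfies

$$\mathbf E\omega=\mu,\qquad\omega_{10}\,\omega_{01}=0\text{ a.s.},\qquad\mathbf Ed_1\le a,\qquad\mathbf E(d_1+d_2)\le e_1.$$

Draw $(X,Y)$ from $\omega$, and set $W=1$ exactly when $\omega_{10}=0$. Then $(X,Y)\sim\mu$, the outcome $10$ forces $W=0$, and $01$ forces $W=1$. For $y=\Pr(W=1\mid X=Y=0)$, data processing gives

$$\mathbf Ed_1=I(Y;\omega\mid X)\ge I_1(\mu,y),\qquad\mathbf Ed_2=I(X;\omega\mid Y)\ge I_2(\mu,y).$$

So $I_1\le a$ and $I_1+I_2\le e_1$, contrary to the choice of $\mu$. ∎

### A.5 Proof of Proposition 3.5

We treat each pair of sizes $|S|=s$ and $|Z|=z$ with $m=n-s-z\ge0$ separately. For $\mu=(m,s,z)/n$, choose $y$ with $I_1\le a$ and $I_1+I_2\le\Gamma(a)$. Put $j=\lfloor ym\rfloor$, and let $W$ be a uniform $(z+j)$-subset of $[n]$.

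Write $q_S=\Pr(W\cap S=\emptyset)$ and $q_Z=\Pr(Z\subseteq W)$, and let $q$ be the probability of both events for a disjoint pair. These numbers depend only on the sizes, and

$$\frac{q_S}q=\frac{\binom{m+z}{m-j}}{\binom mj}=2^{nI_1+O(\log n)},\qquad\frac{q_Z}q=\frac{\binom{m+s}j}{\binom mj}=2^{nI_2+O(\log n)}.$$

Let $L=18(n+1)\Lambda$ and $K=\lceil q/(Lq_Sq_Z)\rceil$. Since $q\le\min\{q_S,q_Z\}$, we have $Kq\le2$.

A *bundle* consists of $K$ independent copies of $W$. Its function $\varphi$ accepts the $z$-sets contained in some copy. The bundle *suits* $S$ if some copy avoids $S$. It *links* $S$ to $Z$ if it suits $S$ and accepts $Z$.

A disjoint pair is linked with probability at least $1-(1-q)^K\ge Kq/3$. An intersecting pair needs two different copies, so it is linked with probability at most $K(K-1)q_Sq_Z\le Kq/L$.

Draw $M=\lceil6nL/(Kq)\rceil$ bundles, and put $t=MKq/L\ge6n$. By Chernoff's bounds, each of the following statements fails with probability at most $e^{-t/3}\le e^{-2n}$:

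- a given disjoint pair is linked by at least $Lt/6$ bundles;
- a given intersecting pair is linked by at most $2t$ bundles;
- a given $S$ is suited by at most $2tLq_S/q$ bundles.

There are at most $4^n+2^n<e^{2n}$ statements, so we can fix bundles satisfying all of them. Let $\Phi$ collect their functions over all pairs of sizes. It has the stated size because $M\le1+6nL^2q_Sq_Z/q^2$.

Given $S$, $P$ and $Q$, choose $z$ with $P(|Z|=z)\ge1/(n+1)$. Summing over the bundles for $(s,z)$ that suit $S$ gives

$$\sum\big(P(\varphi)-\Lambda Q(\varphi)\big)\ge\frac{Lt}{6(n+1)}-2\Lambda t\ge t.$$

One term is therefore at least $q/(2Lq_S)\ge2^{-an-O(\log n)}$. ∎

### A.6 Proof of Corollary 3.1

For the upper bound, use Appendix A.5 with $a=\lg(4/3)$ and $\Lambda=1/\varepsilon$, and draw $O(\varepsilon^{-2})$ times as many bundles. In each block of sizes $(s,z)$, the matrix of link counts is a sum of one nonnegative rank-one matrix per bundle. By symmetry, all disjoint pairs in the block have the same expected count, which is at least $Lt/3$. Divide by this expectation.

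By Chernoff's bounds and a union bound, we can make all disjoint entries lie in $[1-\varepsilon,1+\varepsilon]$ and all other entries at most $6/L\le\varepsilon$. Blocks with $s+z>n$ are set to zero.

For the lower bound, let $1<b_0<b<4/3$, and take a $(\Lambda,b,0)$-hard ensemble from Proposition 3.4. Suppose that $A(S,Z)=\sum_lf_l(S)g_l(Z)$ is an $\varepsilon$-approximation with at most $b_0^n$ nonnegative terms. Normalize so that $\max g_l=1$, which gives $f_l\le2$.

Round each value of $g_l$ down to a power of two in $[8^{-n},1]$, or to zero. The resulting matrix satisfies $A/2-o(1)\le A'\le A$. Its rows are nonnegative combinations of a common family of at most $(3n+1)b_0^n\le b^n$ level sets.

Apply hardness to this family, and sum the inequalities with the coefficients of row $S$. This gives $(1-\varepsilon)/2-o(1)\le\Lambda\varepsilon$, which is false for large $n$ if $\varepsilon<1/(2\Lambda+1)$. ∎
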